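# When Does Tensor Rank Count Latent States?

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor rank condition of Chen et al. equates the rank of a contingency table with the smallest support of a d-separating set. The equality is not true in general, and we ask for which causal structures it holds. For measurement models with arbitrary dependence among the latent variables, it holds for all numbers of states exactly when the hypergraph of child sets is 2-colorable. Otherwise the rank is polynomially too small for every choice of parameters, and deciding between the two cases is NP-complete. For an arbitrary causal graph, the condition survives independent replication of the model exactly when a matrix unfolding of the table already certifies it. This follows from a theorem on tensors of any order: asymptotic rank equals border rank only if some unfolding attains that rank. The theorem extends the speedup theorem of Coppersmith–Winograd and Strassen beyond order three.

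## 1 Introduction

A table of categorical observations can reveal how many states an unobserved cause has. If a set of variables with $\sigma$ joint states d-separates the observed variables, their table is a sum of $\sigma$ rank-one tensors. Chen et al. [1, Theorem 3.3] propose the converse: under Markov, faithfulness and full rank assumptions, the tensor rank equals the smallest such $\sigma$. They use this *tensor rank condition* to learn latent causal structure.

Existing identifiability arguments rely on additional structure. Allman, Matias and Rhodes [2] split the observed variables into three informative groups. Gu [3] unfolds the table into matrices, Lee and Gu [4] impose triangular patterns on the measurement graph, and Mazaheri et al. [5] test matrix ranks under a single latent class variable. These works do not determine where the general condition is valid.

There is an obstruction. Three independent latent variables, measured in pairs by three observed variables, produce the matrix multiplication tensor. For binary latent variables its rank is 7, not 8 [6]. Christandl and Zuiddam [7] obtain savings for all odd cycles, and Zhou [8], building on [9], gives strong bounds for general graph tensors. In causal terms, these bounds concern *independent* latent variables with *two* children each. They do not extend by continuity to dependent variables, because perturbing a tensor can raise its rank. They also leave open whether a third child removes the obstruction.

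We make three contributions.

1. We determine the measurement graphs on which the condition is valid, and bound the error on both sides for all parameters (Theorem 3.2). The proof develops Pan's trilinear aggregation [10] into an induction over hypergraphs. Solomonik and Bläser [11] aggregate many three-mode contractions with differently assigned indices, as we do. Our new step shows that, in any order, all mixed terms are covered by the induction hypothesis.
2. We prove a speedup theorem for tensors of every order (Theorem 4.1). The order-three case is due to Coppersmith and Winograd [12] and Strassen [13, Theorem 3.14], with quantitative versions by Alman and Li [14]. For higher order we know of no such result. The difficulty is to find the right bipartition among exponentially many.
3. We deduce that, on any causal graph, every tensor rank condition that is stable under replication is a matrix rank condition (Theorem 4.2).

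All proofs are in the supplementary material.

## 2 Discrete Measurement Model

Write $[n]=\{1,\dots,n\}$. A *discrete causal model* is a distribution of finite-valued variables that is Markov to a DAG. Fix observed variables $\mathbf X_p=\{X_1,\dots,X_n\}$ with $n\ge2$, and let $\mathcal T$ be their joint table. Its rank is the least number of real rank-one tensors that sum to it.

A *separator* is a vertex set $\mathbf S$ that d-separates every two members of $\mathbf X_p\setminus\mathbf S$. Let $\sigma$ be the least value of $|\mathrm{supp}(\mathbf S)|$ over separators. For $\emptyset\ne J\subsetneq[n]$, the *unfolding* at $J$ is the matrix with rows indexed by the modes in $J$ and columns by the other modes. Let $\rho(\mathcal T)$ be the largest rank of an unfolding. The $X_i$ are mutually independent given a separator, so

$$\rho(\mathcal T)\le \mathrm{Rank}(\mathcal T)\le\sigma .$$

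The *tensor rank condition* is the equality $\mathrm{Rank}(\mathcal T)=\sigma$.

**Definition 2.1 (Measurement model).** The set $\mathbf X_p$ forms a measurement model if its members have no children and only latent parents, and each of these parents $L_1,\dots,L_k$ has at least two children in $\mathbf X_p$. The rest of the graph is arbitrary. Let $L_j$ have $r_j\ge2$ states and child set $e_j\subseteq[n]$. Put $N=\prod_j r_j$, and call $H=(e_1,\dots,e_k)$ the *child hypergraph*.

**Assumption 2.2 (Positivity).** Every joint state has positive probability.

**Assumption 2.3 (Full rank, as in [1]).** Each table $\mathbb P(X_i\mid \mathrm{Pa}_{X_i})$ has linearly independent columns.

Under these assumptions $\sigma=N$ (Appendix A.1). Writing $w$ for the joint law of $L_1,\dots,L_k$, we have

$$\mathcal T=\sum_{s\in[r_1]\times\dots\times[r_k]} w(s)\,x_1(s)\otimes\dots\otimes x_n(s),\tag{1}$$

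where $x_i(s)=\mathbb P(X_i\mid s)$ depends only on those $s_j$ with $i\in e_j$.

**Our goal** is to decide from the graph when the tensor rank condition holds, first for measurement models and then for general causal models.

## 3 Graphical Criterion for the Tensor Rank Condition

**Definition 3.1 (Coloring defect).** A set $e\subseteq [n]$ is *monochromatic* for $J\subseteq[n]$ if $e\subseteq J$ or $e\cap J=\emptyset$. A family of sets is *2-colorable* if some $J$ leaves no member monochromatic. The *coloring defect* of a measurement model is

$$D=\min_{J\subseteq[n]}\ \prod_{j:\ e_j\text{ monochromatic for }J} r_j .$$

Thus $D=1$ if $H$ is 2-colorable, and $D\ge\min_j r_j$ otherwise.

**Theorem 3.2 (The defect controls the rank).** For every $n$ there are constants $c,\delta>0$ such that every measurement model on $n$ observed variables satisfying Assumptions 2.2 and 2.3 has

$$\frac ND\ \le\ \rho(\mathcal T)\ \le\ \mathrm{Rank}(\mathcal T)\ \le\ c\,\frac{N}{D^{\delta}} .$$

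The last inequality holds for every tensor of the form (1), with arbitrary real coefficients and vectors.

For fixed $n$, the error $\log(\sigma/\mathrm{Rank}(\mathcal T))$ therefore lies between $\delta\log D-\log c$ and $\log D$. Neither bound depends on the causal relations among the latent variables.

**Corollary 3.3 (Dichotomy).** Consider measurement models with child hypergraph $H$ under Assumptions 2.2 and 2.3.

1. If $H$ is 2-colorable, the tensor rank condition holds for all numbers of states and all parameters.
2. Otherwise it fails for all parameters once $\min_j r_j$ is large enough. If every $r_j=r$, then $\sigma=r^k$ and $\mathrm{Rank}(\mathcal T)=O(r^{k-\delta})$.
3. Deciding from $H$ whether the condition holds for all numbers of states and all parameters is NP-complete, even if every latent variable has three children in $\mathbf X_p$.

Part 2 includes all faithful parameters, so no genericity assumption can restore the condition.

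**Example 3.4 (A triangle of dependent latent variables).** Suppose $\mathcal T=\sum w_{abc}\,x_{ab}\otimes y_{bc}\otimes z_{ca}$, with each index taking $r=2m$ values. Cut the index cube into eight boxes of side $m$ and pair them. In each pair, rename the indices of the second box cyclically and form Pan's aggregate

$$\sum_{a,b,c\in[m]}(w_{abc}x_{ab}+w'_{abc}x'_{bc})\otimes(y_{bc}+y'_{ca})\otimes(z_{ca}+z'_{ab}).$$

This is the sum of the two boxes and six mixed terms. The two mixed terms containing $x_{ab}$ and $z'_{ab}$ together have rank at most $m^2$, since the sum over $c$ can be taken inside the second mode. The same holds for the terms containing $x'_{bc},y_{bc}$ and for those containing $y'_{ca},z_{ca}$. Hence, whatever the latent law,

$$\mathrm{Rank}(\mathcal T)\le r^3/2+3r^2,$$

which is less than $\sigma=r^3$ for even $r\ge8$.

**Example 3.5 (Three children do not suffice).** Take seven observed variables, and seven latent variables whose child sets are the lines of the Fano plane. This hypergraph is not 2-colorable, so the rank is $O(r^{7-\delta})$. Adding three pure children per latent variable outside $\mathbf X_p$ leaves $\mathcal T$ and $\sigma$ unchanged, and places the example in the model class of [1]. By contrast, if every $L_j$ has a pure child inside $\mathbf X_p$, then one such child per $L_j$ forms a color class and the condition holds.

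The implementation in [1] uses nonnegative decompositions. This does not remove the obstruction when the indicators are weak.

**Proposition 3.6 (Weak indicators).** Fix a model as in Theorem 3.2 and positive distributions $\pi_i$ on the states of $X_i$. Replace each $x_i(s)$ by $(1-\varepsilon)\pi_i+\varepsilon x_i(s)$. For all sufficiently small $\varepsilon>0$, Assumptions 2.2 and 2.3 still hold, and the observed law is a mixture of at most $4^n cN/D^\delta$ product distributions.

## 4 Tensor Rank Conditions in General Causal Models

We now allow any DAG, including edges between observed variables. The *Kronecker product* $S\boxtimes T$ of two order-$n$ tensors is their tensor product with corresponding modes merged. The *asymptotic rank* is

$$\widetilde{\mathrm R}(T)=\lim_{m\to\infty}\mathrm{Rank}(T^{\boxtimes m})^{1/m}.$$

The *border rank* is the least $R$ such that $T$ is a limit of tensors of rank at most $R$.

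**Theorem 4.1 (Speedup in every order).** Let $T\neq0$ be a real tensor of order $n\ge2$ and border rank at most $R$. If $\rho(T)<R$, then $\widetilde{\mathrm R}(T)<R$. Consequently, asymptotic rank equals border rank if and only if some unfolding has rank equal to the border rank.

The *$m$-fold replicate* of a causal model draws $m$ independent copies of the whole system and treats the $m$ copies of each variable as one variable. It has the same graph and the same conditional independences. Its conditional tables are Kronecker powers of the original ones. The Markov, faithfulness, positivity and full rank properties therefore all pass to replicates. The observed table becomes $\mathcal T^{\boxtimes m}$, and $\sigma$ becomes $\sigma^m$.

**Theorem 4.2 (Stable conditions are matrix conditions).** For every discrete causal model and every $\mathbf X_p$, exactly one of the following holds.

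1. Some unfolding of $\mathcal T$ has rank $\sigma$, and every replicate satisfies the tensor rank condition.
2. No unfolding has rank $\sigma$, and there is $\eta>0$ such that $\mathrm{Rank}(\mathcal T^{\boxtimes m})\le\sigma^{(1-\eta)m}$ for all large $m$. In particular, all large replicates violate the condition.

Suppose, then, that some assumptions imply the tensor rank condition and are preserved by replication. Under those assumptions, $\sigma$ is already the rank of a matrix unfolding.

This also gives a graphical obstruction. If each bipartition of $\mathbf X_p$ is d-separated by some set with fewer than $\sigma$ joint states, the second alternative holds.

## 5 Discussion and Further Work

The conditional independence test of [1, Theorem 4.7] remains valid. Let $X_i,X_j$ be pure children of $L_i,L_j$. Let $\mathbf X_{p1},\mathbf X_{p2}$ be disjoint sets, each containing one pure child of every member of $\mathbf L_p$. Up to factors of full column rank, the unfolding $(X_i,\mathbf X_{p1})\mid(X_j,\mathbf X_{p2})$ is block diagonal with blocks $\mathbb P(L_i,L_j,\mathbf L_p=s)$. Its rank therefore equals $|\mathrm{supp}(\mathbf L_p)|$ exactly when $L_i\perp L_j\mid\mathbf L_p$, and is larger otherwise. The test needs no tensor decomposition. Our results concern extensions of that method, in particular to observed variables with several latent parents.

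Our exponent $\delta$ is very small. For independent latent variables with two children each, the exponents in [8] are much better. We do not know the optimal exponent for arbitrary latent laws, or whether a non-2-colorable model always fails already with binary latent variables. The proof of Theorem 4.2 gives no explicit value of $\eta$.

## 6 Conclusion

In a measurement model, tensor rank counts the joint latent states for all numbers of states exactly when the observed variables split into two groups that each measure every latent variable. Without such a split, it undercounts by a polynomial factor. In an arbitrary causal model, the count is stable under replication exactly when a matrix unfolding gives it.

---

# Supplementary Material

## A Proofs of Main Results

### A.1 Proof that $\sigma=N$

Every path from $X_i$ to another member of $\mathbf X_p$ begins $X_i\leftarrow L_j$, with $L_j$ a non-collider. Thus $\{L_1,\dots,L_k\}$ is a separator.

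Conversely, let $\mathbf S$ be a separator. If $L_j\notin\mathbf S$, then $\mathbf S$ contains a child of $L_j$ in $\mathbf X_p$, since otherwise two such children are d-connected. By Assumption 2.3, $X_i$ has at least $\prod_{j:\,i\in e_j}r_j$ states. Positivity now gives $|\mathrm{supp}(\mathbf S)|\ge N$. ∎

### A.2 Proof of Theorem 3.2

**Lower bound.** Apply a left inverse of $\mathbb P(X_i\mid\mathrm{Pa}_{X_i})$ in each mode $i$. This turns $x_i(s)$ into the basis vector indexed by the parent states, and does not increase the rank of any unfolding.

The new unfolding at $J$ has nonzero entries only where row and column agree on the latent variables whose child sets are not monochromatic. It is thus block diagonal, with one block for each joint state of these variables. Every block is nonzero because $w>0$. The best $J$ gives $\rho(\mathcal T)\ge N/D$.

**Upper bound.** A *binary sum of length $K$* is a tensor

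$$\sum_{s\in\{0,1\}^K}w(s)\bigotimes_{i=1}^n x_i(s)$$

together with *scopes* $e_1,\dots,e_K\subseteq[n]$, such that $x_i(s)$ depends only on those $s_j$ with $i\in e_j$. The coefficients $w(s)$ are arbitrary reals. Enlarging a scope preserves this property.

Call a family $\mathcal U$ of subsets of $[n]$ an *obstruction* if it is closed under supersets and is not 2-colorable. A binary sum is *$(\mathcal U,m)$-rich* if every member of $\mathcal U$ contains the scopes of at least $m$ coordinates.

**Lemma A.1 (Crossover).** Let $\mathcal U$ be an obstruction, $\mathcal H$ its set of minimal members, and $Y=\bigcup\mathcal H$. For every $\emptyset\neq J\subsetneq Y$ there are $e,f\in\mathcal H$ with $(e\cap J)\cup(f\setminus J)\notin\mathcal U$.

*Proof.* Some $e_0\in\mathcal H$ is monochromatic for $J$.

If $e_0\subseteq J$, take $f=e_0$ and any $e\in\mathcal H$ not contained in $J$. The resulting set is $e\cap J\subsetneq e$.

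If $e_0\cap J=\emptyset$, take $e=e_0$ and any $f\in\mathcal H$ meeting $J$. The resulting set is $f\setminus J\subsetneq f$.

In both cases, minimality shows that the set is not in $\mathcal U$. ∎

**Lemma A.2 (Well-mixed words).** Let $\mathcal H$ have $h$ elements. Put $\beta=h^{-n}/2$ and $\gamma_0=\beta/(8n)$. For all large $\ell$ and all $t\le2^{\gamma_0\ell}$, there are words $\omega_1,\dots,\omega_t\in\mathcal H^\ell$ with the following property. For any $p\le n$ distinct indices $a_1,\dots,a_p$ and any $f_1,\dots,f_p\in\mathcal H$, at least $\beta\ell$ positions $j$ satisfy $\omega_{a_u}(j)=f_u$ for all $u$.

*Proof.* Choose all letters independently and uniformly. Each count is binomial with mean at least $2\beta\ell$. By Chernoff's bound it is below $\beta\ell$ with probability at most $\exp(-\beta\ell/4)$. There are at most $n(th)^n\le nh^n2^{\beta\ell/8}$ counts, so a union bound applies. ∎

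**Lemma A.3 (Aggregation).** For every obstruction $\mathcal U$ there are $c,\delta>0$ such that every $(\mathcal U,m)$-rich binary sum of length $K$ has rank at most $c\,2^{K-\delta m}$.

*Proof.* Suppose first that $\mathcal U$ contains a singleton $\{i\}$. Then at least $m$ coordinates affect only $w$ and $x_i$. Summing over them inside mode $i$ gives rank at most $2^{K-m}$. This covers the family of all subsets.

We continue by downward induction on $|\mathcal U|$. Let $c',\delta'$ be valid for all the finitely many obstructions that strictly contain $\mathcal U$. Take $\mathcal H,Y,h,\beta,\gamma_0$ as in the two preceding lemmas, and set

$$\ell=\Big\lfloor\frac m{h+1}\Big\rfloor,\qquad \gamma=\min\Big(\gamma_0,\frac{\delta'\beta}{n}\Big),\qquad \tau=\lfloor\gamma\ell\rfloor,\qquad t=2^\tau .$$

For bounded $\ell$, the trivial bound $2^K$ suffices after enlarging $c$. So assume that Lemma A.2 supplies words $\omega_1,\dots,\omega_t$.

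*Step 1: divide the sum into groups of boxes.* By richness, we can greedily choose disjoint sets $Q_0$ and $Q_e$ $(e\in\mathcal H)$ of $\ell$ coordinates each. The scopes in $Q_e$ are contained in $e$, and those in $Q_0$ are contained in $Y$.

Fix the values of all other coordinates. This splits the tensor into $2^{K-(h+1)\ell}$ pieces. Within a piece the factors outside $Y$ are constant, and we suppress them.

In each piece, read $\tau$ coordinates of $Q_0$ as a label $a\in[t]$. For label $a$, choose $\ell$ distinct free coordinates, the $j$-th lying in $Q_{\omega_a(j)}$, and fix the remaining coordinates. This gives $2^{h\ell-\tau}$ boxes for each label. A box with label $a$ has the form

$$T_a=\sum_{s\in\{0,1\}^\ell}w_a(s)\bigotimes_{i\in Y}x_{a,i}(s)$$

with scopes $\omega_a(1),\dots,\omega_a(\ell)$. Arrange the boxes of each piece into groups containing one box of every label. There are $2^{K-\ell-\tau}$ groups in all.

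*Step 2: aggregate one group.* Fix $i_0\in Y$. Put $\lambda_{a,i_0}=w_a$, and $\lambda_{a,i}=1$ for $i\ne i_0$. Multilinearity gives

$$\sum_{s\in\{0,1\}^\ell}\ \bigotimes_{i\in Y}\Big(\sum_{a=1}^t\lambda_{a,i}(s)\,x_{a,i}(s)\Big)=\sum_{\varphi:Y\to[t]}T_\varphi,\tag{2}$$

where

$$T_\varphi=\sum_s w_{\varphi(i_0)}(s)\bigotimes_{i\in Y}x_{\varphi(i),i}(s).$$

The left side of (2) has rank at most $2^\ell$. The constant maps $\varphi$ contribute $T_1+\dots+T_t$.

*Step 3: bound the mixed terms.* Let $\varphi$ be nonconstant. Then $T_\varphi$ is a binary sum of length $\ell$ whose $j$-th scope is

$$\{i\in Y:\ i\in\omega_{\varphi(i)}(j)\}.$$

The image of $\varphi$ has at most $n$ labels. For each $f\in\mathcal H$, their words all equal $f$ in at least $\beta\ell$ positions. At those positions the scope is $f$.

Next, pick a label $a$ in the image and put $J=\varphi^{-1}(a)$. Lemma A.1 gives $e,f\in\mathcal H$ with $g=(e\cap J)\cup(f\setminus J)\notin\mathcal U$. In at least $\beta\ell$ positions, $\omega_a$ equals $e$ while the words of the other labels in the image equal $f$. At those positions the scope is $g$.

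Thus $T_\varphi$ is $(\mathcal U',\beta\ell)$-rich, where $\mathcal U'$ consists of $\mathcal U$ and all supersets of $g$. This is a strictly larger obstruction, so

$$\mathrm{Rank}(T_\varphi)\le c'2^{\ell-\delta'\beta\ell}.$$

There are at most $t^n\le2^{\delta'\beta\ell}$ maps $\varphi$. By (2), each group has rank at most $(1+c')2^\ell$. The whole tensor therefore has rank at most $(1+c')2^{K-\tau}$. This proves the lemma with $\delta=\gamma/(h+1)$. ∎

We now apply the lemma to (1). We may assume $D>1$. Merge all latent variables with the same child set $e$ into one variable with $R_e$ states. Encode it by $\lceil\log_2R_e\rceil$ bits, giving unused codes coefficient zero. The result is a binary sum of length $K\le\log_2N+2^n$.

Put $m=2^{-n}\log_2D$, and let $\mathcal U$ consist of all supersets of child sets $e$ with $R_e\ge2^m$. The binary sum is $(\mathcal U,m)$-rich. For each $J$, the product of $R_e$ over monochromatic $e$ is at least $D$ and has at most $2^n$ factors. Some factor is therefore at least $2^m$, so $\mathcal U$ is an obstruction. Lemma A.3 gives

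$$\mathrm{Rank}(\mathcal T)\le c\,2^{2^n}N\,D^{-\delta/2^n}.$$

There are finitely many obstructions on $[n]$, so the constants can be chosen to depend only on $n$. ∎

### A.3 Proof of Corollary 3.3

Part 1 follows from $D=1$ and $\sigma=N$. Part 2 follows from $D\ge\min_jr_j$.

For part 3, every 3-uniform hypergraph is a child hypergraph. Assumptions 2.2 and 2.3 can be met for any $r_j$ by giving the observed variables enough states. By parts 1 and 2, the decision problem is 2-colorability, which is NP-complete for 3-uniform hypergraphs [17]. ∎

### A.4 Proof of Proposition 3.6

Positivity is clear. In a linear relation among the new columns, the coefficients sum to zero because every column sums to one. The relation then also holds among the old columns, so full rank is preserved.

Put $\pi=\bigotimes_i\pi_i$, and expand

$$\mathcal T_\varepsilon=\sum_sw(s)\bigotimes_i\big(\pi_i+\varepsilon(x_i(s)-\pi_i)\big).$$

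Apart from $\pi$, we obtain $2^n-1$ tensors of the form (1), each multiplied by a positive power of $\varepsilon$. By Theorem 3.2,

$$\mathcal T_\varepsilon=\pi+\sum_{l=1}^Q\varepsilon^{a_l}\bigotimes_iy_{l,i},\qquad a_l\ge1,\quad Q\le2^ncN/D^\delta,$$

where the vectors $y_{l,i}$ do not depend on $\varepsilon$.

Let $\xi$ be uniform on the sign vectors in $\{\pm1\}^n$ with product one. The mean of $\prod_{i\in J}\xi_i$ vanishes unless $J=\emptyset$ or $J=[n]$. Hence

$$\mathcal T_\varepsilon=\frac1Q\sum_{l=1}^Q\ \mathbb E_\xi\bigotimes_i\Big(\pi_i+\xi_i(Q\varepsilon^{a_l})^{1/n}y_{l,i}\Big).$$

For small $\varepsilon$ all these vectors are positive. Normalizing them gives a mixture of at most $2^{n-1}Q$ product distributions. ∎

### A.5 Proof of Theorem 4.1

Write $S\le T$ if $S$ is obtained from $T$ by applying a linear map in each mode. We use the following form of Strassen's duality theorem, from [13]; see [15] for its statement in arbitrary order.

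> For every nonzero order-$n$ tensor $T$, there is a nonnegative function $F$ on order-$n$ tensors with $F(T)=\widetilde{\mathrm R}(T)$ that is monotone under $\le$, additive under direct sums, multiplicative under $\boxtimes$, and equal to $1$ on rank-one tensors.

Fix such an $F$. We record four standard properties.

**(F1)** We have $S+S'\le S\oplus S'$. So $F$ is subadditive, and $F\le\mathrm{Rank}$.

**(F2)** If $S_\nu\to S$ in a fixed space and $F(S_\nu)\le K$ for all $\nu$, then $F(S)\le K$.

The argument is that of [16]. Let $d$ be the dimension of the space. The span of the powers $S_\nu^{\boxtimes p}$ is closed, so it contains $S^{\boxtimes p}$. It lies in a symmetric power of dimension at most $(p+1)^d$. By (F1), $F(S)^p\le(p+1)^dK^p$. Now let $p\to\infty$.

**(F3)** For $C\subseteq[n]$, let $|s\rangle_C$ be the product of the $s$-th basis vectors in the modes of $C$. Modes that are not displayed are one-dimensional. Put $E_C(q)=\sum_{s=1}^q|s\rangle_C$.

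Since $F(E_C(q))$ is monotone and multiplicative in $q$, it equals $q^{\theta_C}$ for some $\theta_C\in[0,1]$. The exponent increases with $C$, vanishes for $|C|\le1$, and equals $1$ for $C=[n]$. We abbreviate $\theta_{\{a,b\}}$ to $\theta_{ab}$. For $a\in C$ and $b\notin C$,

$$\theta_{C\cup\{b\}}\le\theta_C+\theta_{ab}.\tag{3}$$

Indeed, in $E_C(q)\boxtimes E_{\{a,b\}}(q)$, mode $a$ can retain just the terms in which its two indices agree.

**(F4)** Let $a\in B$, with $\theta_{av}=0$ for all $v\in B\setminus\{a\}$. Let $S'$ be obtained from $S$ by merging the modes of $B$ into mode $a$. Then $F(S)\le F(S')$.

Indeed, multiply $S'$ by $E_{\{a,v\}}(d_v)$ for each $v\in B\setminus\{a\}$, where $d_v$ is the dimension of mode $v$. These factors have value $1$. Contracting indices in mode $a$ then recovers $S$.

Call $C$ *light* if $\theta_C<1$.

**Lemma A.4.** Let $C$ be light, and let $a,b\notin C$ be distinct modes with $\theta_{ab}>0$. Let

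$$S=\sum_{s=1}^N|s\rangle_C\otimes u_s\otimes v_s,$$

with $u_s$ in mode $a$ and $v_s$ in mode $b$. If both families $(u_s)$ and $(v_s)$ are linearly dependent, then $F(S)<N$.

*Proof.* If $C=\emptyset$, then $S$ is a matrix of rank less than $N$. So let $C\neq\emptyset$, and suppose that $F(S)=N$. Then $N\ge2$, and $S\le E_{C\cup\{a,b\}}(N)$ gives $\theta_{C\cup\{a,b\}}=1$.

Replace $S$ by a Kronecker power, which has the same form. We may then assume $u_s,v_s\in\mathbb R^d$ with $N>3d$. Put $q=N-2d>d$.

We first use the annihilator construction of [12]. Let $U,V$ be the $d\times N$ matrices with columns $u_s,v_s$. The dot product pairs $\ker V$ with $\ker U$ with rank at least $q$. So there are $q\times N$ matrices $U',V'$, with columns $u'_s,v'_s$, such that

$$U'V^{\top}=0,\qquad UV'^{\top}=0,\qquad U'V'^{\top}=I_q .$$

Set $\hat u_s=(u_s,\varepsilon u_s')$ and $\hat v_s=(v_s,\varepsilon v_s')$ in $\mathbb R^d\oplus\mathbb R^q$. Then

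$$\sum_s\hat u_s\otimes\hat v_s=M+\varepsilon^2I_q,\tag{4}$$

where $M=UV^\top$ has rank at most $d$ and $I_q$ occupies the second diagonal block.

Fix $m$. For $s\in[N]^m$, let $s_{-j}$ denote $s$ with its $j$-th entry deleted. Define

$$Y_\varepsilon=\sum_{s\in[N]^m}\Big(\sum_{j=1}^m|j,s_{-j}\rangle_C\Big)\otimes\Big(\bigotimes_{l=1}^m\hat u_{s_l}\Big)\otimes\Big(\bigotimes_{l=1}^m\hat v_{s_l}\Big).$$

For fixed $s$, the summand is at most $E_C(m)$ in the order $\le$. Therefore

$$F(Y_\varepsilon)\le N^m m^{\theta_C}.$$

Now sum in the other order. For fixed $(j,s_{-j})$, the sum over $s_j$ places the matrix (4) in position $j$ of modes $a,b$. Let $Z_\varepsilon$ be the same expression with only $M$ in that position. It is a sum of $mN^{m-1}$ tensors, each at most $E_{\{a,b\}}(d)$. Therefore

$$F(Z_\varepsilon)\le mN^{m-1}d^{\theta_{ab}}.$$

As $\varepsilon\to0$, the tensor $\varepsilon^{-2}(Y_\varepsilon-Z_\varepsilon)$ converges to $W=\sum_{j=1}^mW_j$. Here $W_j$ is the sum over $s_{-j}$ of $|j,s_{-j}\rangle_C$ times the matrix with $I_q$ in position $j$ and $u_{s_l}\otimes v_{s_l}$ in each position $l\ne j$.

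Each $W_j$ is a copy of $S^{\boxtimes(m-1)}\boxtimes E_{\{a,b\}}(q)$. Different $W_j$ use disjoint coordinates in every mode of $C\cup\{a,b\}$. In $C$ the label records $j$, and in modes $a,b$ the position of the block $\mathbb R^q$ records it. Hence

$$W\cong E_{C\cup\{a,b\}}(m)\boxtimes S^{\boxtimes(m-1)}\boxtimes E_{\{a,b\}}(q),\qquad F(W)=mN^{m-1}q^{\theta_{ab}} .$$

By (F1) and (F2), after dividing by $mN^{m-1}$,

$$q^{\theta_{ab}}\le N\,m^{\theta_C-1}+d^{\theta_{ab}} .$$

Let $m\to\infty$. Since $C$ is light, we get $q^{\theta_{ab}}\le d^{\theta_{ab}}$. This contradicts $q>d$ and $\theta_{ab}>0$. ∎

**Lemma A.5.** If $A$ is an inclusion-maximal light set, then $\theta_{ab}=0$ for all distinct $a,b\notin A$.

*Proof.* By maximality, $S=E_{A\cup\{a\}}(2)\boxtimes E_{A\cup\{b\}}(2)$ has $F(S)=4$. It has the form in Lemma A.4 with $C=A$ and $N=4$, and modes $a,b$ have dimension two. So $\theta_{ab}>0$ is impossible. ∎

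We now prove the theorem. By (F1) and (F2), $F(T)\le R$. Suppose that $\rho(T)<R$ and $F(T)=R$.

*Step 1: find two blocks of modes.* Singletons are light and $[n]$ is not. So a maximal light set $A$ and its complement $B$ are both nonempty. Lemma A.5 and (3) give $\theta_B=0$.

Extend $B$ to a maximal light set $A'$, and let $B'$ be the complement of $A'$. Then $B'$ is nonempty and disjoint from $B$. The set

$$C=[n]\setminus(B\cup B')=A\cap A'$$

is light. Choose $a\in B$ and $b\in B'$. Since $a\in A'$, maximality and (3) give

$$1=\theta_{A'\cup\{b\}}\le\theta_{A'}+\theta_{ab}.$$

Thus $\theta_{ab}>0$.

*Step 2: merge the blocks.* Merge $B$ into mode $a$ and $B'$ into mode $b$, obtaining $T'$. By Lemma A.5 and (F4), $F(T')\ge R$.

The unfoldings of $T'$ at $a$ and $b$ are those of $T$ at $B$ and $B'$, so both have rank less than $R$. If $C=\emptyset$, then $T'$ is a matrix of rank less than $R$, a contradiction. So assume $C\ne\emptyset$.

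*Step 3: bound the approximating tensors uniformly.* Merging modes does not increase rank, so $T'$ is a limit of tensors of rank at most $R$. Project modes $a$ and $b$ onto the column spaces of the corresponding unfoldings of $T'$. This fixes $T'$. We may therefore write each approximating tensor as

$$\sum_{s=1}^R\Big(\bigotimes_{i\in C}z_{i,s}\Big)\otimes u_s\otimes v_s,$$

with both $(u_s)$ and $(v_s)$ linearly dependent. By moving nonzero scalars into a mode of $C$, we can arrange that

$$\sum_{s\in I}u_s=0,\qquad \sum_{s\in I'}v_s=0$$

for some nonempty $I,I'\subseteq[R]$. The approximating tensor is then at most

$$S_{I,I'}=\sum_{s=1}^R|s\rangle_C\otimes\bar u_s\otimes\bar v_s,$$

where $\bar u_s$ and $\bar v_s$ are the classes of the $s$-th basis vector in $\mathbb R^R/\langle\mathbf 1_I\rangle$ and $\mathbb R^R/\langle\mathbf 1_{I'}\rangle$.

Lemma A.4 gives $F(S_{I,I'})<R$. There are finitely many pairs $(I,I')$, so (F2) yields

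$$F(T')\le\max_{I,I'}F(S_{I,I'})<R,$$

a contradiction. Hence $\widetilde{\mathrm R}(T)<R$.

Finally, the rank of a fixed unfolding is multiplicative under $\boxtimes$, so $\rho(T)\le\widetilde{\mathrm R}(T)$. Also $\widetilde{\mathrm R}(T)$ is at most the border rank, by (F1) and (F2). The stated equivalence follows. ∎

### A.6 Proof of Theorem 4.2

For every $m$,

$$\rho(\mathcal T)^m\le\mathrm{Rank}(\mathcal T^{\boxtimes m})\le\sigma^m .$$

If $\rho(\mathcal T)=\sigma$, this gives the first alternative. Otherwise $\sigma\ge2$, and Theorem 4.1 with $R=\sigma$ gives $\widetilde{\mathrm R}(\mathcal T)<\sigma$. Any $\eta>0$ with $\widetilde{\mathrm R}(\mathcal T)<\sigma^{1-\eta}$ then gives the second alternative. ∎
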